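# Complete Causal Discovery from List-Wise Deleted and Selection-Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting incomplete samples turns values missing not at random into selection bias. FCI stays sound on the remaining samples, but it can never place an arrowhead at a cause of selection or missingness. We determine exactly what such samples reveal about a causal DAG over categorical variables without latent confounders, when neither the DAG nor the selection mechanisms are known. A minimum cut separates the variables whose mechanisms can be absorbed into the selection bias from the rest. Suppose that every variable has at least three levels. Then almost every deleted distribution identifies the variable sets that can be attributed to selection, and the Markov equivalence class formed by the edges into the unabsorbed variables. No other feature of the graph is identifiable. The identified edges can point into causes of selection, and a penalized likelihood search recovers them consistently. We also give the exact criterion for binary variables, where new ambiguities arise, and a necessary and sufficient graphical condition for observational equivalence of DAGs under selection.

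## 1 The Problem

Observational data usually pass through two filters. Only some individuals enter a study, and only some of those have complete records. Strobl, Visweswaran and Spirtes [1] treated both filters as selection bias. They showed how the Fast Causal Inference (FCI) algorithm can use test-wise deletion and still return the graph that it would return from the list-wise deleted distribution.

That graph has no arrowhead at any ancestor of a selection variable or missingness indicator. If enrollment depends on a disease, for example, then FCI cannot orient an edge into the disease or into any of its causes. We ask whether the filters destroy this information or only hide it from conditional independence (CI) tests.

Earlier work follows three lines. The first uses CI relations alone. FCI is complete for this information [2], so no progress is possible there. The second uses the incomplete records to undo the deletion [3–6]. These methods restrict self-masking, where a variable causes its own missingness, and they cannot correct for individuals who never enter the dataset.

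The third line studies other constraints on selected distributions. Lauritzen [7] showed that selection generates all hierarchical log-linear models. Evans and Didelez [8] used a known population model to remove selection bias. Armen and Evans [9] simplified the problem of describing the constraints and computed one in a four-variable example; they left a graphical representation and structure learning to future work. Carey et al. [10] characterized equivalence under interventions, even with latent variables, but obtained only sufficient conditions for equivalence under passive observation. Dai et al. [11] derived rank constraints for linear Gaussian models. To our knowledge, no earlier result says which features of an unknown DAG are identifiable under unknown selection.

In this report, we answer that question for categorical variables without latent confounders. The answer is an analogue, for selected data, of the theorem that an unselected distribution identifies a DAG up to Markov equivalence [12, 13]. Section 2 collects background material, and Section 3 defines the model. Section 4 reduces each DAG with selection to a smaller object, its *core*. Section 5 contains the main argument, which shows that the deleted distribution determines the orientations in the core up to Markov equivalence. Section 6 turns this into a sound and complete algorithm. Section 7 gives three consequences, and Section 8 concludes. The Appendix treats binary variables.

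## 2 Preliminaries

### 2.1 Graphs

Let $G$ be a directed acyclic graph (DAG) over a finite set $\mathbf O$. We write $\mathrm{Pa}(v)$ for the parents of $v$ and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ for its *family*. Two DAGs are *Markov equivalent* if they have the same d-separations. The same distributions then factorize according to both.

For $A\subseteq\mathbf O$, let $\delta_A$ be the function on subsets of $\mathbf O$ that equals one at $A$ and zero elsewhere. We use Studený's characterization by standard imsets [14, Chapter 7]: *two DAGs are Markov equivalent if and only if they give the same function $\sum_v(\delta_{\mathrm{Fa}(v)}-\delta_{\mathrm{Pa}(v)})$.*

### 2.2 Functions of Categorical Variables

Each $v\in\mathbf O$ takes values in $\{0,\dots,k_v-1\}$, where $k_v\ge2$. The *cell* $e_{A,a}$ of a set $A\subseteq\mathbf O$ is the indicator function of the event $x_A=a$. The cells of $A$ span the space $U_A$ of real functions that depend only on $x_A$.

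A *complex* $K$ is a collection of subsets of $\mathbf O$ that contains $\emptyset$ and is closed under taking subsets. Let $U_K=\sum_{A\in K}U_A$. The cells $e_{A,a}$ with $A\in K$ and no zero coordinate in $a$ form a basis of $U_K$. Hence

$$\dim U_K=\sum_{A\in K}\omega(A),\qquad \omega(A)=\prod_{v\in A}(k_v-1).$$

Let $a$ and $a'$ be values of $x_A$ that differ in every coordinate, and fix a value $y$ of the remaining variables. The *mixed difference over $A$ at $a$* is

$$\Delta f=\sum_{J\subseteq A}(-1)^{|J|}f(a'_J,a_{A\setminus J},y).$$

It satisfies $\Delta e_{A,a}=1$, and it vanishes on $U_B$ whenever $A\not\subseteq B$. It therefore vanishes on $U_K$ whenever $A\notin K$.

### 2.3 Semialgebraic Sets

We need three standard facts about sets defined by polynomial equations and inequalities [15, 16].

* **(F1)** Projections, closures and polynomial images of semialgebraic sets are semialgebraic. A nonempty semialgebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.
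* **(F2)** If the projection of a semialgebraic set $Z\subseteq\mathbb R^N\times\mathbb R^{N'}$ to $\mathbb R^N$ has positive measure, then $Z$ contains the graph of a $C^1$ map defined on a nonempty open subset of $\mathbb R^N$.
* **(F3)** Let a polynomial map on an open semialgebraic set have maximal Jacobian rank $d$. Then its image has dimension $d$, and the preimage of any semialgebraic set of smaller dimension has measure zero.

## 3 List-Wise Deletion as Selection Bias

As in [1], let $\mathbf S_l$ contain the binary selection variables $\mathbf S$ together with all missingness indicators. We call its members *indicators*. A sample survives list-wise deletion exactly when $\mathbf S_l=1$.

**Assumption 1.** The observables $\mathbf O$ are categorical. The distribution of $\mathbf O\cup\mathbf S_l$ is strictly positive and factorizes according to a causal DAG over these variables. No indicator is an ancestor of an observable.

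The assumption excludes latent confounders, which [1] allows. It permits any number of indicators with any observable parents, including self-masking. The indicators may also cause each other.

The list-wise deleted distribution is

$$q(x)\ \propto\ \prod_{v\in\mathbf O}p_v(x_v\mid x_{\mathrm{Pa}(v)})\prod_{s\in\mathbf S_l}\rho_s(x).\tag{1}$$

Here $p_v$ is the conditional probability table of $v$. The factor $\rho_s(x)$ is the probability that $s=1$ given its observable parents, with its other parents set to one.

Let $G$ be the induced DAG over $\mathbf O$. Let $K$ be the smallest complex containing the set of observable parents of each indicator. We call $\sigma=(G,K)$ a *structure*. Every pair of a DAG and a complex arises in this way.

A *parameter* $\theta=(p,g)$ consists of positive tables $p_v$ and a positive function $g$ with $\log g\in U_K$. Define

$$\varphi(\theta)=g\prod_{v\in\mathbf O}p_v,$$

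and let $q_\theta$ be its normalization. As coordinates we use the entries $p_v(j\mid a)$ with $j\ne0$ and the exponentials of the basis coefficients of $\log g$. The parameter space $\Theta$ is then open and semialgebraic, and $\varphi$ is polynomial. The *model* of $\sigma$ is the cone $M=\varphi(\Theta)$, and $d$ denotes its dimension. Primes mark the corresponding objects of a second structure $\sigma'$.

In (1), $g$ is a constant times $\prod_s\rho_s$. The map from that constant and the $\rho_s$ to $g$ is a surjective submersion. "Almost every" therefore has the same meaning for $\theta$ as for the original conditional probabilities.

**Definition 1.** Fix $\mathbf O$ and the numbers $k_v$. A function $\Phi$ of the structure is *identifiable* if there is a map $\Psi$ such that $\Psi(q_\theta)=\Phi(\sigma)$ for every structure $\sigma$ and almost every $\theta$.

The map $\Psi$ is told neither $G$ nor $K$. Discarding a null set plays the role that faithfulness plays for CI-based algorithms [13].

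## 4 Absorbing Mechanisms into Selection Bias

Any table $p_v$ can be imitated by an extra indicator with parents $\mathrm{Fa}(v)$. The imitation may or may not require more parameters. We first find the tables for which it does not.

The table $p_v$ has $m_v=(k_v-1)\prod_{z\in\mathrm{Pa}(v)}k_z$ free entries. For $B\subseteq\mathbf O$, let $K[B]$ be the smallest complex containing $K$ and the families of all $v\in B$. After absorbing the tables of $B$ into $g$, the parameter count is

$$c(B)=\dim U_{K[B]}+\sum_{v\notin B}m_v.\tag{2}$$

Choosing $v$ saves $m_v$ and requires that $\omega(A)$ be paid, once, for every $A\subseteq\mathrm{Fa}(v)$ outside $K$. Minimizing $c$ is thus a maximum closure problem, which a minimum cut solves [17].

The image of the differential of $\log\varphi$ at $\theta$ is

$$T(\theta)=U_K+\sum_{v\in\mathbf O}T_v.$$

Here $T_v$ consists of the functions of $x_{\mathrm{Fa}(v)}$ with conditional mean zero under $p_v$. It has the basis

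$$t_{v,j,a}=e_{\mathrm{Fa}(v),(j,a)}-p_v(j\mid a)\,e_{\mathrm{Pa}(v),a},\qquad j\neq0.\tag{3}$$

Form a matrix whose columns are all cells and all vectors (3). Call $\theta$ *regular* if every set of columns attains its maximal rank over $\Theta$. Regular parameters form an open set of full measure, and they satisfy $\dim T(\theta)=d$.

The next lemma uses the classical perturbation argument for generic vectors chosen from given subspaces [18, 19].

**Lemma 1.** For a regular $\theta$, define

$$K^*=\{A:U_A\subseteq T(\theta)\},\qquad B^*=\{v:\mathrm{Pa}(v)\in K^*\},\qquad C=\mathbf O\setminus B^*.$$

(a) The complex $K^*$ does not depend on $\theta$, and $T(\theta)$ contains no cell of a set outside $K^*$.

(b) $T(\theta)=U_{K^*}\oplus\bigoplus_{v\in C}T_v$.

(c) The minimum of $c$ is $d$, its largest minimizer is $B^*$, and $K^*=K[B^*]$.

*Proof.* (a) Membership of a given cell in $T(\theta)$ is an equality of two ranks. It therefore holds for all regular $\theta$ or for none. Relabeling the levels of the variables carries $T(\theta)$ to the space $T$ of the relabeled parameter, and it can carry any cell of $A$ to any other. Choose a $\theta$ all of whose relabelings are regular. We find that $T(\theta)$ contains all cells of $A$ or none.

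(b) For $v\in B^*$ we have $U_{\mathrm{Fa}(v)}=U_{\mathrm{Pa}(v)}+T_v\subseteq T(\theta)$. Thus $K[B^*]\subseteq K^*$, and $T(\theta)$ is spanned by the cells of the sets in $K^*$ and the vectors (3) with $v\in C$.

Suppose that one of the latter, $t_{v,j,a}$, lies in the span of the other spanning vectors. Those vectors then span $T(\theta)$, which does not contain $e_{\mathrm{Pa}(v),a}$ by (a). A small change of the coordinate $p_v(j\mid a)$ adds a nonzero multiple of this cell to $t_{v,j,a}$ and changes no other column. The rank increases, which contradicts regularity. The sum is therefore direct.

(c) For every $B$ and every parameter, regular or not,

$$T(\theta)\subseteq U_{K[B]}+\sum_{v\notin B}T_v.\tag{4}$$

Hence $d\le c(B)$. By (b), $c(B^*)\le d$, and the inequality is strict unless $K[B^*]=K^*$. So $c(B^*)=d$ and $K[B^*]=K^*$. If $c(B)=d$, then (4) is an equality at regular $\theta$. This gives $K[B]\subseteq K^*$, and so $B\subseteq B^*$. ∎

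**Definition 2.** The vertices in $B^*$ are *absorbed*, and those in $C$ are *unabsorbed*. The *core* of $\sigma$ is $\sigma^*=(G^*,K^*)$, where $G^*$ is $G$ without the edges into absorbed vertices. The *core class* consists of $K^*$ and the Markov equivalence class of $G^*$.

Since $\emptyset\in K^*$, the absorbed vertices are exactly the sources of $G^*$. The model of $\sigma^*$ consists of the functions $g\prod_{v\in C}p_v$ with $\log g\in U_{K^*}$, so it contains $M$. By Lemma 1(b), $\sigma$ and $\sigma^*$ have the same space $T$ at regular parameters that share the tables in $C$. They therefore have the same dimension, and $\sigma^*$ is its own core.

As an example, let $G$ be $a\to v\leftarrow b$, and let one indicator have the single parent $v$. Then

$$c(\{a,b,v\})-c(\{a,b\})=(k_a-1)(k_b-1)-(k_v-1).$$

If all variables have three levels, then $v$ is unabsorbed and $d=25$. The rival graph $v\to a\leftarrow b$ with selection on $a$ has the same $K^*$ and the same dimension. Neither structure implies any CI relation. Counting parameters thus cannot orient the core, and we need a different argument.

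## 5 Identifiability Theory

We say that $\sigma$ *overlaps* $\sigma'$ if $d=d'$ and $\varphi^{-1}(M')$ has positive measure. Every structure overlaps its core. The next two lemmas show that overlap is the only obstacle to identifiability.

**Lemma 2.** Suppose that $\sigma$ overlaps $\sigma'$.

(a) There are a nonempty open set $\Omega$ of regular parameters and a $C^1$ map $\psi:\Omega\to\Theta'$ such that $\varphi'(\psi(\theta))=\varphi(\theta)$ and $T'(\psi(\theta))=T(\theta)$.

(b) $\sigma'$ overlaps $\sigma$.

(c) Every identifiable $\Phi$ satisfies $\Phi(\sigma)=\Phi(\sigma')$.

*Proof.* Apply (F2) to $\{(\theta,\theta'):\varphi(\theta)=\varphi'(\theta')\}$, and restrict the resulting map $\psi$ to regular parameters. The chain rule gives $T(\theta)\subseteq T'(\psi(\theta))$. The first space has dimension $d$ and the second has dimension at most $d$. This proves (a).

Fix $\theta\in\Omega$. The map $\varphi'$ has its maximal rank at $\psi(\theta)$. By the constant rank theorem, it is a submersion from an open neighborhood $W'$ of $\psi(\theta)$ onto a $d$-dimensional manifold $N$. On $W=\psi^{-1}(W')$, the map $\varphi$ is a submersion into $N$. Thus $\varphi(W)$ is open in $N$, and its preimage in $W'$ is open and nonempty. This proves (b).

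By Fubini's theorem, a submersion maps a set of full measure to a set of full measure in its image. A map $\Psi$ that identifies $\Phi$ must therefore return both $\Phi(\sigma)$ and $\Phi(\sigma')$ at the normalization of almost every point of $\varphi(W)$. This proves (c). ∎

**Lemma 3.** For every $\sigma$ and almost every $\theta$, the following holds. If $d'\le d$ and $\varphi(\theta)\in\overline{M'}$, then $\sigma$ overlaps $\sigma'$. Moreover, $T'(\theta')=T(\theta)$ for every $\theta'$ with $\varphi'(\theta')=\varphi(\theta)$.

*Proof.* There are finitely many structures, so we may fix $\sigma'$. If $d'<d$, then $\varphi^{-1}(\overline{M'})$ is null by (F1) and (F3). If $d'=d$, then $\varphi^{-1}(\overline{M'}\setminus M')$ is null for the same reason, and $\varphi^{-1}(M')$ is null unless the structures overlap.

The pairs $(\theta,\theta')$ with $\varphi(\theta)=\varphi'(\theta')$ and $T(\theta)\ne T'(\theta')$ form a semialgebraic set. If its projection had positive measure, then (F2) would give a $C^1$ map with its graph in this set. The chain rule argument of Lemma 2(a) rules that out. ∎

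We now compare the cores of overlapping structures. Call a set $A\notin K^*$ *fragile* if it contains a binary variable $z$ with $A\setminus\{z\}\in K^*$. No set is fragile when every variable has at least three levels.

**Lemma 4.** Let $A,B\notin K^*$, and suppose that $A$ is not fragile. If $e_{A,a}-\gamma\,e_{B,b}\in U_{K^*}$ for some real $\gamma$, then $(A,a)=(B,b)$.

*Proof.* A mixed difference over $A$ at $a$ vanishes on $U_{K^*}$ and equals one on $e_{A,a}$. Hence $\gamma\ne0$ and $A\subseteq B$. A mixed difference over $B$ at $b$ then gives $B\subseteq A$.

Suppose that $a_z\ne b_z$ for some $z\in A$. If $k_z\ge3$, take a mixed difference over $A$ at $a$ with $a'_z\ne b_z$. If $k_z=2$, then $A\setminus\{z\}\notin K^*$, and we take a mixed difference over this set at $a_{A\setminus\{z\}}$, with $x_z$ held at $a_z$. In both cases the difference vanishes on $U_{K^*}$ and on $e_{A,b}$, but equals one on $e_{A,a}$. This is a contradiction. ∎

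Let $\Lambda$ be the space of linear functionals on $U_{\mathbf O}$ that vanish on $U_{K^*}$. Suppose that $\lambda\in\Lambda$ is nonzero on every cell of every set outside $K^*$. For $v\in C$, define

$$p_v^\lambda(j\mid a)=\frac{\lambda(e_{\mathrm{Fa}(v),(j,a)})}{\lambda(e_{\mathrm{Pa}(v),a})}.\tag{5}$$

These ratios sum to one over $j$. We call such a $\lambda$ *admissible* for $\sigma$ if they are all positive. Admissibility depends only on the core and is an open condition in $\Lambda$. By (3),

$$\lambda\text{ vanishes on }T_v\iff p_v=p_v^\lambda.\tag{6}$$

For every regular $\theta$, Lemma 1(a) provides a $\lambda$ that vanishes on $T(\theta)$ and on none of the finitely many cells of sets outside $K^*$. This $\lambda$ is admissible by (6).

Formula (5) is the maximum likelihood formula for a DAG, applied to signed counts. It is an instance of the Horn parametrization [20, 21]. Writing

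$$h=\sum_{v\in C}\big(\delta_{\mathrm{Fa}(v)}-\delta_{\mathrm{Pa}(v)}\big),$$

we have, for admissible $\lambda$,

$$\prod_{v\in C}p^\lambda_v(x_v\mid x_{\mathrm{Pa}(v)})=\prod_{A\notin K^*}|\lambda(e_{A,x_A})|^{h(A)}.\tag{7}$$

The central step is to show that one freely varying $\lambda$ parametrizes both of two overlapping structures. We can then read the exponents in (7) from the poles of a rational function.

**Proposition 1.** Suppose that $\sigma$ overlaps $\sigma'$. Then:

(a) $K^*=K'^*$;

(b) $h(A)=h'(A)$ for every set $A$ that is not fragile;

(c) some $\lambda$ is admissible for both structures.

*Proof.* Take $\Omega$ and $\psi$ from Lemma 2, and fix $\theta_0\in\Omega$.

*The complexes agree.* Apply (4) to $\sigma'$ and $B'^*$ at $\psi(\theta_0)$. The left side has dimension $d$, and the right side has dimension at most $c'(B'^*)=d$. The two sides are equal, so

$$U_{K'^*}\subseteq T'(\psi(\theta_0))=T(\theta_0).$$

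Thus $K'^*\subseteq K^*$. Lemma 2(b) gives the reverse inclusion. This proves (a), and the two structures have the same space $\Lambda$.

*A common parametrization.* Choose a $\lambda_0$ that is admissible for $\sigma$ and vanishes on $T(\theta_0)$. For $\lambda\in\Lambda$ near $\lambda_0$, let $\theta(\lambda)$ be $\theta_0$ with its tables in $C$ replaced by (5). By (6), $\theta(\lambda_0)=\theta_0$. Hence $\theta(\lambda)\in\Omega$ for all $\lambda$ in a neighborhood of $\lambda_0$.

By (6) and Lemma 1(b), $\lambda$ vanishes on $T(\theta(\lambda))$. This space equals $T'(\psi(\theta(\lambda)))$. Applying (6) to $\sigma'$ shows that the tables of $\psi(\theta(\lambda))$ in $C'$ are also given by (5), with the same $\lambda$ and the families of $G'$. These tables are positive, which proves (c).

*The exponents agree.* Take logarithms in $\varphi(\theta(\lambda))=\varphi'(\psi(\theta(\lambda)))$. The logarithms of $g$, $g'$ and all absorbed tables lie in $U_{K^*}$. By (7), for all $\lambda\in\Lambda$ near $\lambda_0$,

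$$\sum_{A\notin K^*}\sum_a\big(h(A)-h'(A)\big)\log|\lambda(e_{A,a})|\;e_{A,a}\ \in\ U_{K^*}.$$

Apply the functional $\lambda_0$ to this vector, and then differentiate with respect to $\lambda$ in the direction $\lambda_0$. We obtain

$$\sum_{A\notin K^*}\sum_a\big(h(A)-h'(A)\big)\frac{\lambda_0(e_{A,a})^2}{\lambda(e_{A,a})}=0.\tag{8}$$

The left side is a rational function on $\Lambda$ that vanishes on an open set. It therefore vanishes wherever it is defined.

Let $A\notin K^*$ be a set that is not fragile, and pick one of its cells. Each denominator in (8) vanishes on a hyperplane of $\Lambda$. Two cells give the same hyperplane only if they are proportional modulo $U_{K^*}$. By Lemma 4, the hyperplane of the chosen cell differs from all the others, so it contains a point that lies on none of them. As $\lambda$ approaches that point, all other terms in (8) stay bounded. Since $\lambda_0$ is nonzero on the chosen cell, we must have $h(A)=h'(A)$. Both functions vanish on $K^*$, so (b) follows. ∎

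**Proposition 2.** If every variable has at least three levels, then overlapping structures have the same core class and the same unabsorbed vertices.

*Proof.* Proposition 1 gives $K^*=K'^*$ and $h=h'$. For each vertex $z$, the sum $\sum_{A\ni z}h(A)$ equals one if $z\in C$ and zero otherwise. Hence $C=C'$. The function $\sum_v(\delta_{\mathrm{Fa}(v)}-\delta_{\mathrm{Pa}(v)})$ of the graph $G^*$ equals

$$h+\sum_{z\notin C}(\delta_{\{z\}}-\delta_\emptyset).$$

It is therefore the same for $G^*$ and $G'^*$. The two graphs are Markov equivalent by Section 2.1. ∎

## 6 A Sound and Complete Algorithm

We can now recover the core class by searching for an explanation of smallest dimension.

> **Algorithm 1**
>
> **Data:** $n$ i.i.d. samples that survived list-wise deletion
>
> **Result:** a core class
>
> 1. For each structure $\sigma'$, compute $d'=\min_Bc'(B)$ from (2).
> 2. Compute the supremum $\ell'$ of the log-likelihood over the distributions in $M'$.
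> 3. Select a structure that maximizes $\ell'-\tfrac12d'\log n$.
> 4. Return its core class.

**Theorem 1.** Consider Assumption 1, and suppose that every observable has at least three levels.

(a) *Soundness.* For every structure $\sigma$ and almost every $\theta$, Algorithm 1 returns the core class of $\sigma$ with probability tending to one.

(b) *Completeness.* A function of the structure is identifiable if and only if it is a function of the core class.

(c) *Effects.* For every $\sigma$ and almost every $\theta$, the distribution $q_\theta$ determines the population quantity

$$P\big(x_C\mid \mathrm{do}(x_{B^*})\big)=\prod_{v\in C}p_v(x_v\mid x_{\mathrm{Pa}(v)}).$$

Specifically, take any structure of least dimension whose model contains $q_\theta$, and any of its parameters that generates $q_\theta$. The product of its unabsorbed tables equals this quantity.

*Proof.* Fix a regular $\theta$ for which Lemma 3 holds, and write $q=q_\theta$.

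(a) We use the usual argument for the Bayesian information criterion [22]. Let $\hat q$ be the empirical distribution. Up to a term common to all structures,

$$\ell'=-n\inf_{\theta'}\mathrm{KL}(\hat q\,\|\,q_{\theta'})\le0.$$

For the true structure, this is at least $-n\,\mathrm{KL}(\hat q\|q)$, which is bounded in probability.

If $q\notin\overline{M'}$, then Pinsker's inequality gives $\ell'\le-\varepsilon n$ for some $\varepsilon>0$, with probability tending to one. If $d'>d$, then $\sigma'$ pays at least $\frac12\log n$ more in penalty than $\sigma$. With probability tending to one, the selected structure therefore has $q\in\overline{M'}$ and $d'\le d$. It overlaps $\sigma$ by Lemma 3. So far we have not used the number of levels. Proposition 2 now completes the proof of (a).

(b) By Lemma 3 and Proposition 2, every structure of least dimension whose model contains $q$ has the core class of $\sigma$. The core class is therefore identifiable.

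Conversely, suppose that $\sigma$ and $\sigma'$ have the same core class. Their cores have the same model, because Markov equivalent DAGs generate the same distributions. Consecutive members of the sequence $\sigma,\sigma^*,\sigma'^*,\sigma'$ thus overlap. By Lemma 2(c), every identifiable function takes the same value on all four.

(c) Let $\sigma'$ and $\theta'$ be as in the statement, and rescale $g'$ so that $\varphi'(\theta')=\varphi(\theta)$. Lemma 3 shows that the structures overlap and that $T'(\theta')=T(\theta)$. Choose an admissible $\lambda$ that vanishes on this space. By (6), formula (5) gives the unabsorbed tables of both structures. Their products agree by (7), since $h=h'$. ∎

The output has a direct causal reading. Every adjacency in the returned equivalence class is a direct causal relation in the population. Every orientation shared by the class is the true one. All remaining edges of $G$, and the observable parents of every indicator, lie within sets of $K^*$. No method can certify those remaining edges, because the core explains the data without them and with the same dimension.

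## 7 Consequences

### 7.1 Arrowheads at Causes of Selection

If every observable is an ancestor of an indicator, then FCI and the procedure of [1] return no arrowheads at all. Algorithm 1 still orients many edges. In the three-level example of Section 4, it returns $a\to v\leftarrow b$. The same happens in sparse graphs of any size, with any number of indicators.

**Corollary 1.** Let all observables have $k\ge2$ levels, and let $v$ have $r\ge2$ parents, where $(k,r)\ne(2,2)$. Suppose that $\mathrm{Fa}(v)$ shares at most one vertex with each other family and with each set in $K$. Then $v$ is unabsorbed and has the same parents in every structure that overlaps $\sigma$.

*Proof.* Suppose that $v\in B^*$. No subset of $\mathrm{Fa}(v)$ with two or more elements lies in $K[B^*\setminus\{v\}]$. These subsets have total weight $k^{r+1}-1-(r+1)(k-1)$, while $m_v=(k-1)k^r$. Hence

$$c(B^*\setminus\{v\})-c(B^*)\le1+(r+1)(k-1)-k^r<0.$$

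This contradicts Lemma 1(c), so $v\in C$.

Every set in $K^*=K[B^*]$ now meets $\mathrm{Fa}(v)$ in at most one vertex. Since $r\ge3$ when $k=2$, no set containing $\mathrm{Pa}(v)$ is fragile. On these sets, $h$ equals $-1$ at $\mathrm{Pa}(v)$, equals $1$ at $\mathrm{Fa}(v)$, and vanishes elsewhere. By Proposition 1, the same is true of $h'$ for any overlapping $\sigma'$.

Some $w\in C'$ therefore has $\mathrm{Pa}'(w)=\mathrm{Pa}(v)$. Among the families of vertices in $C'$ that contain $\mathrm{Fa}'(w)$, take a maximal one, $F$. It is not the parent set of a vertex in $C'$, so $h'(F)>0$. Thus $F=\mathrm{Fa}(v)$, which forces $w=v$. ∎

The condition on shared vertices holds whenever $v$ lies on no cycle of length three or four in the skeleton of the DAG over $\mathbf O\cup\mathbf S_l$.

### 7.2 Keeping the Incomplete Samples

Theorem 1 concerns the complete samples. Without self-masking, it also settles what the whole incomplete dataset identifies, under both layers of selection considered in [1].

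**Corollary 2.** In the setting of Theorem 1, suppose that each incomplete observable $v$ has its own childless missingness indicator $R_v$, whose parents are observables other than $v$. Let $K_{\mathbf S}$ be the complex generated by the selection variables $\mathbf S$ alone. Within this class, the distribution of the incomplete data identifies exactly the parent sets of the $R_v$ and the core class of $(G,K_{\mathbf S})$.

*Proof.* We use the reweighting of [3, 5]. The $R_v$ are independent given $\mathbf O$ and $\mathbf S=1$, and the factor $\rho_v$ of $R_v$ does not depend on $x_v$. Hence

$$\rho_v(x)=P\big(R_v=1\mid x_{\mathbf O\setminus\{v\}},\ R_w=1\text{ for all }w\ne v,\ \mathbf S=1\big),$$

which is observable. For almost all parameters, this function reveals the parents of $R_v$. Dividing $q$ by $\prod_v\rho_v$ and normalizing gives $P(x\mid\mathbf S=1)$.

Conversely, $P(x\mid\mathbf S=1)$ and the $\rho_v$ determine the distribution of the incomplete data, and their parameters vary independently. The claim follows from Theorem 1(b), applied to $P(x\mid\mathbf S=1)$, and Fubini's theorem. ∎

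### 7.3 Observational Equivalence

Call two structures *observationally equivalent* if their models are equal for every choice of the numbers $k_v$. This notion takes account of inequality constraints as well as equality constraints. It has a purely graphical characterization.

Start with $B=\emptyset$, and repeatedly add any vertex $v$ with $\mathrm{Pa}(v)\in K[B]$. Let $B^\circ$ be the final set, let $K^\circ=K[B^\circ]$, and let $G^\circ$ be $G$ without the edges into $B^\circ$. Note that $B^\circ=\{v:\mathrm{Pa}(v)\in K^\circ\}$.

**Theorem 2.** Two structures are observationally equivalent if and only if $K^\circ=K'^\circ$ and the DAGs $G^\circ$ and $G'^\circ$ are Markov equivalent.

Sufficiency is elementary and is in the spirit of the rules in [9, 10]. Necessity rests on Proposition 2.

*Proof.* Every positive function of $x_{\mathrm{Fa}(v)}$ is a table $p_v$ times a function of $x_{\mathrm{Pa}(v)}$. Each step of the construction therefore preserves the model. So does replacing a DAG by a Markov equivalent one. This proves sufficiency.

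For necessity, note first that $B^\circ\subseteq B^*$ for every choice of levels, by Lemma 1(c) and induction over the construction. Fix a topological order of $G$, and choose levels such that

$$k_z-1>2^{|\mathbf O|}\prod_{y\text{ after }z}(k_y-1)\qquad\text{for all }z.\tag{9}$$

All levels are then at least three. We claim that $B^*=B^\circ$.

Suppose instead that $D=B^*\setminus B^\circ$ is nonempty. Let $H_v=\{A:v\in A\subseteq\mathrm{Fa}(v)\}$. These collections are disjoint, because $v$ is the last vertex of each set in $H_v$. They satisfy $m_v=\sum_{A\in H_v}\omega(A)$. Writing $H=\bigcup_{v\in D}H_v\subseteq K^*$, we get

$$c(B^*)-c(B^\circ)=\sum_{A\in K^*\setminus(K^\circ\cup H)}\omega(A)\;-\sum_{A\in H\cap K^\circ}\omega(A).\tag{10}$$

Start from any $v_1\in D$. As long as $\mathrm{Pa}(v_i)\in H$, let $v_{i+1}\in D$ be the vertex with $\mathrm{Pa}(v_i)\in H_{v_{i+1}}$. The sequence moves backwards in the order, so it stops at some $v_r$. The set $E=\mathrm{Pa}(v_r)$ appears in the first sum of (10). That sum is therefore positive.

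Now let $A\in H_{v_1}\cap K^\circ$. Then $A\subseteq E\cup\{v_1,\dots,v_r\}$, and every $v_i$ comes after all of $E$. Since $E\notin K^\circ$, some $z\in E$ is missing from $A$. Inequality (9) for this $z$ gives $\omega(A)<2^{-|\mathbf O|}\omega(E)$. The second sum in (10) has at most $2^{|\mathbf O|}$ terms, so it is smaller than the first. This contradicts the fact that $B^*$ minimizes $c$, and proves the claim.

Observationally equivalent structures overlap at these levels. Proposition 2 gives $K^\circ=K^*=K'^*\supseteq K'^\circ$. Exchanging the two structures, with levels chosen for $G'$, gives $K'^\circ\supseteq K^\circ$. At the levels (9) we thus have $K'^*=K'^\circ$, and so $B'^*=B'^\circ$. The two core graphs are then $G^\circ$ and $G'^\circ$, and they are Markov equivalent by Proposition 2. ∎

## 8 Conclusion

We determined which features of a causal DAG survive unknown selection and list-wise deletion. When all variables have at least three levels, they are exactly the functions of the core class. This class can contain direct causes of the variables that drive selection, which CI tests cannot establish.

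The results have limits. They require categorical variables and no latent confounders. Algorithm 1 is an exhaustive search, and we have proved only that it is pointwise consistent. With self-masking, the incomplete samples can carry information beyond the list-wise deleted distribution, and we have not characterized that information.

## 9 Appendix

### 9.1 Binary Variables

Proposition 1 holds for any numbers of levels. For cores, its conditions are also sufficient.

**Theorem 3.** Let the numbers $k_v\ge2$ be arbitrary. Two cores overlap if and only if they satisfy conditions (a)–(c) of Proposition 1. A function $\Phi$ is identifiable if and only if $\Phi(\sigma)=\Phi(\sigma^*)$ for all $\sigma$, and $\Phi$ agrees on every pair of cores that satisfy these conditions.

Condition (c) can be decided by one linear feasibility problem for each sign pattern on the cells.

*Proof.* Proposition 1 gives necessity in the first statement. Suppose that two cores satisfy (a)–(c). The functionals admissible for both form a nonempty open set $L\subseteq\Lambda$.

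The rational map $\lambda\mapsto(p_v^\lambda)_{v\in C}$ reaches the tables of every regular parameter. By Sard's theorem it is a submersion somewhere, and hence outside a proper algebraic subset of $\Lambda$. The image of $L$ therefore contains an open set of tables.

For $\lambda\in L$, formula (7) and condition (b) give

$$\log\prod_{v\in C}p_v^\lambda-\log\prod_{w\in C'}p_w'^\lambda=\sum_{A\text{ fragile}}\big(h(A)-h'(A)\big)\log|\lambda(e_{A,x_A})|.\tag{11}$$

Let $A$ be fragile, with $z\in A$ binary and $A\setminus\{z\}\in K^*$. Two cells of $A$ that differ only at $z$ sum to a cell of $A\setminus\{z\}$, on which $\lambda$ vanishes. So $|\lambda(e_{A,x_A})|$ does not depend on $x_z$, and (11) lies in $U_{K^*}$.

Hence $\varphi(\theta)\in M'$ for an open set of $\theta$. This gives $d\le d'$ by (F3), and symmetry gives $d=d'$. The cores overlap.

For the second statement, necessity follows from Lemma 2(c). For sufficiency, let $\Psi(q)$ be the value of $\Phi$ at a structure of least dimension whose model contains $q$. For almost every parameter, this structure overlaps the true one by Lemma 3. Their cores satisfy (a)–(c) by Proposition 1, so $\Psi$ identifies $\Phi$. ∎

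### 9.2 The Condition on Levels Cannot Be Dropped

Take five binary variables. Let $\sigma$ have the edges

$$a\to u\leftarrow b,\qquad u\to y\leftarrow z,$$

and one indicator with parent $y$. Obtain $\sigma'$ by exchanging $y$ and $z$.

In $\sigma$, absorbing the three sources gives $c=13$. Absorbing $u$, $y$ or both in addition gives $c=14$. Both cores thus keep all their edges, and their common complex is generated by $\{a\},\{b\},\{y\},\{z\}$. The difference $h-h'=\delta_{\{u,y\}}-\delta_{\{u,z\}}$ is supported on fragile sets.

The functional

$$\lambda(f)=\sum_xf(x)\Big[(-1)^{x_a+x_b}+\tfrac12(-1)^{x_u}\Big]$$

lies in $\Lambda$. It has sign $(-1)^{x_a+x_b}$ on the cells of $\{a,b\}$ and $\{a,b,u\}$. It has sign $(-1)^{x_u}$ on the cells of $\{u,y\}$, $\{u,z\}$ and $\{u,y,z\}$. A small generic perturbation of $\lambda$ within $\Lambda$ is therefore admissible for both cores, and they overlap by Theorem 3.

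The edge between $y$ and $z$ belongs to a v-structure in each core, with opposite directions. Its direction is consequently not identifiable. With three levels per variable, Theorem 1 identifies it.
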